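# RESCUES THIN OUT: HEAD DIMENSION LIMITS RECOVERY IN LORA MERGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a single softmax head, a third LoRA adapter can often repair a failing pair. We ask how long such rescues can remain frequent as a merge grows. Add $n$ adapters in uniformly random order to a head with one distracting token, and suppose their query increments span $d\le n$ dimensions. We show that the largest possible expected number of rescues is $\Theta(d^{1/4}\sqrt n)+\widetilde\Theta(d)$, where the tilde hides only powers of $\log d$. The upper bound assumes nothing about adapter norms, a sampling law, or the number of useful tokens. Rescue can keep a constant average frequency up to coalition sizes of order $d$, and no further. The main step is a discrete form of Ball's theorem on Gaussian surface area: a convex condition on $d$ arbitrary linear forms of $n$ bits has average sensitivity $O(d^{1/4}\sqrt n)+\widetilde O(d)$. We also obtain a Littlewood–Offord bound for sets in convex position that is uniform in the dimension.

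## 1 INTRODUCTION

LoRA adapters (Hu et al., 2022) can be merged by adding their weight updates (Ilharco et al., 2023). Anonymous (2026) calls an addition a *rescue* when it turns an infeasible pair into a feasible triple. That paper exhibits a softmax head in which asymptotically half of all pair-to-triple additions are rescues, and measures a frequency of 12.5% in trained banks.

The same event makes sense at every coalition size. A growing merge may fail, recover, and fail again. We ask how many recoveries one head can support.

The answer depends on a geometric feature of that paper's model. Its log-odds of distraction is concave in the query, so the failing queries form a convex set. Convexity imposes no restriction when the adapter effects are linearly independent, since any set of cube vertices can be cut out by its convex hull. A head, however, receives all effects in a query space of fixed dimension. We determine how much that limits rescue.

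**The total number of rescues.** The worst-case expected count is of order $d^{1/4}\sqrt n$ plus a term nearly linear in $d$ (Theorem 1). Our bounds agree up to an absolute constant once $n\ge d^{3/2}\operatorname{polylog}d$, and up to powers of $\log d$ for all $n\ge d$.

**A surface-area bound for arbitrary adapters.** The exponent $1/4$ is familiar from Gaussian geometry. We show that it also governs sums of arbitrary vectors, including lattice vectors and vectors of very different magnitudes (Theorem 2).

**The end of abundance.** The average rescue frequency over the first $m$ coalition sizes is $O(\sqrt{d/m})$ in every bank, however large. Constant frequency through sizes of order $d$ is attainable (Corollary 1).

## 2 Related work

**Rescue in merging.** We take the rescue event, the one-distractor classifier, and its rank-one realization from Anonymous (2026). The abundance theorems there are lower bounds for triples under specified score laws. We bound the total over all sizes and all banks.

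**Surface area of convex sets.** Ball (1993) proved that convex sets in $\mathbb R^d$ have Gaussian surface area $O(d^{1/4})$. Nazarov (2003) matched this with random polytopes, which we reuse. Normal approximation does not directly transfer the upper bound. The sharp Berry–Esseen bound over convex sets is at best of order $d/\sqrt n$ (Zhilova, 2026), which exceeds the probabilities we need to estimate. Black, Blais, and Harms (2023) found the maximum influence $\widetilde\Theta(d^{3/4})$ of convex subsets of $\{0,\pm1\}^d$. We borrow their idea of combining separating halfspaces with random-walk fluctuation theory. Their theorem concerns that particular grid, and neither result implies the other.

**Average sensitivity.** The closest general bound is Kane's (2014): a union of $N$ unate sets has average sensitivity $O(\sqrt{n\log N})$. Grouping halfspaces by sign pattern gives $O(\sqrt{dn\log(en/d)})$ in our setting. A small change to his proof removes the logarithm. Unateness alone cannot go further, as the parity of $d$ disjoint majorities shows. The asymptotic Gotsman–Linial theorem gives $8p\sqrt n$ for polynomial thresholds of degree $p$ (OpenAI, 2026). It covers a cap on a quadratic loss, whereas our sets have no degree bound.

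**Crossings and anticoncentration.** Siegmund-Schultze and von Weizsäcker (2004) bound level-crossing probabilities for one-dimensional walks. Fox, Kwan, and Spink (2021) asked how often a Rademacher sum can hit a set in convex position. Grebennikov and Kwan (2025) found the sharp asymptotic answer in fixed dimension. Corollary 2 lets the dimension grow.

## 3 Rescue at every coalition size

Fix an input, and let query-only adapter $i$ add $v_i\in\mathbb R^d$ to the query. Write $v(S)=\sum_{i\in S}v_i$. Token $j$ has score $s_j(v(S))$, with $s_j$ affine. Token $0$ is distracting and has value $-1$. The remaining tokens, finite in number, are useful and have value $+1$. A coalition is feasible when the attention output is positive, that is, when

$$\Lambda(S)=s_0(v(S))-\log\sum_{j\ge1}e^{s_j(v(S))}<0. \tag{1}$$

The base $S=\varnothing$ is assumed feasible. Throughout, $c,C>0$ are absolute constants that may change between occurrences.

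**Definition 1** (Rescue frequency and total). Among pairs $(S,i)$ with $|S|=k$ and $i\notin S$, let $\rho_k$ be the fraction for which $S$ is infeasible and $S\cup\{i\}$ is feasible. Let $R(n,d)$ be the maximum of $\sum_{k=0}^{n-1}\rho_k$ over all such heads and all $v_1,\dots,v_n\in\mathbb R^d$.

The sum is the expected number of rescues along a uniformly random merge order. The direction frequency of Anonymous (2026) is $\rho_2$.

**Proposition 1** (Failure regions are the convex sets). *For fixed $v_i$, the possible infeasible families are exactly the families $\{S:v(S)\in K\}$ with $K$ convex and $0\notin K$.*

*Proof.* The expression in (1) is concave in $v(S)$, which gives one inclusion. Conversely, every subset sum outside $K$ can be strictly separated from the convex hull of those inside. Hence there are finitely many affine functions $\ell_j$ with

$$\max_j\ell_j(v(S))<0\ \text{ if }v(S)\in K,\qquad \max_j\ell_j(v(S))>0\ \text{ otherwise}. \tag{2}$$

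Take $s_0=0$ and $s_j=T\ell_j$ with $T$ large. These scores are realized by input $e_1$, rank-one updates $(0,v_i^\top)^\top e_1^\top$, merged query $(1,v(S))$, and keys holding the coefficients of $s_j$. □

### 3.1 The total number of rescues

**Theorem 1** (Total rescue in one head). *For $n\ge2$ and $1\le d\le n$,*

$$\boxed{c\Big(d^{1/4}\sqrt n+d\log\frac{en}{d}\Big)\le R(n,d)\le C\Big(d^{1/4}\sqrt n+d\log^{48}(ed)\Big).} \tag{3}$$

*Also, $R(n,d)\le C\sqrt{dn}$ for all $n,d\ge1$.*

*Proof sketch.* Averaging over random subbanks reduces the upper bounds to Theorem 2 below (Appendix B). Gaussian adapters with a common drift give the first lower-bound term. For the second, we place rapidly growing adapters on the moment curve. Feasibility can then be an arbitrary function of the roughly $d/2$ largest adapters present, and this set changes about $d\log(en/d)$ times (Appendix C).

At $n\approx d^{3/2}$ the lower bound has order $d\log d$. The last term in (3) therefore cannot be replaced by $O(d)$.

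**Corollary 1** (Abundance ends at sizes of order $d$). *Every bank satisfies $\frac1m\sum_{k<m}\rho_k\le C\sqrt{d/m}$ for $1\le m\le n$. Conversely, for every $n\ge d$, some bank has $\rho_k=1$ at all even $k$ with $2\le k<\lfloor(d-1)/2\rfloor$.*

For the first assertion, apply Theorem 1 to a random subbank of size $m$. Appendix C.2 proves the second.

### 3.2 The edge boundary of a convex condition

Identify $S$ with $x\in\{\pm1\}^n$, so that $v(x)=\sum_i\frac{1+x_i}{2}v_i$. Let $x^i$ be $x$ with coordinate $i$ flipped. The average sensitivity of a Boolean function $f$ is $\mathrm{AS}(f)=\mathbb E_x\#\{i:f(x)\ne f(x^i)\}$. Let $I(n,d)$ be its maximum over functions $\mathbf 1\{v(x)\in K\}$, with arbitrary $v_i\in\mathbb R^d$ and convex $K$.

**Theorem 2** (A discrete Ball–Nazarov theorem). *For $1\le d\le n$,*

$$c\big(d^{1/4}\sqrt n+d\big)\le I(n,d)\le C\big(d^{1/4}\sqrt n+d\log^{47}(ed)\big). \tag{4}$$

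*The upper bound, and also $I(n,d)\le C\sqrt{dn}$, hold for all $n,d\ge1$.*

*Proof sketch.* Flipping coordinates at equal rates pulls $v(x)$ toward its mean. Let $P$ project onto the row space of the matrix with columns $v_i$. The rates $1-x_i(Px)_i$ cancel this drift exactly, yet move the uniform law at speed only $O(\sqrt d)$ in total variation.

Suppose the resulting walk were symmetric. After leaving $K$, it would stay beyond a separating hyperplane for time $d^{-1/2}$, or about $n/\sqrt d$ flips, with probability at least $c\,d^{1/4}/\sqrt n$. Such long excursions can begin only at rate $O(\sqrt d)$. The total exit rate would then be $O(d^{1/4}\sqrt n)$.

For arbitrary vectors these rates can be negative, and zero drift does not imply symmetry. We therefore slow down $\widetilde O(d)$ coordinates and regularize $P$. This makes every one-dimensional projection nearly symmetric at every scale. A barrier function then replaces the excursion argument. Appendix A proves the upper bounds, and Appendix C.1 proves the lower bound.

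### 3.3 A consequence: sums in convex position

A set is in convex position if none of its points lies in the convex hull of the others. Following Meka, Nguyen, and Vu (2016), we use sensitivity to bound concentration.

**Corollary 2** (Littlewood–Offord in growing dimension). *If $v_1,\dots,v_n\in\mathbb R^d$ are nonzero and $E$ is in convex position, then*

$$\Pr\Big(\sum_ix_iv_i\in E\Big)\le\frac{4I(n,d)}n\le C\min\Big\{\sqrt{\frac dn},\ \frac{d^{1/4}}{\sqrt n}+\frac{d\log^{47}(ed)}n\Big\}.$$

*Proof.* Let $p$ be the probability. We may take $E$ finite. Form $E'$ by keeping each point independently with probability $1/2$. Both $\operatorname{conv}E'$ and $\operatorname{conv}E'\setminus E'$ are convex, so $\mathbf 1\{\sum_i x_iv_i\in E'\}$ has average sensitivity at most $2I(n,d)$. Adjacent sums are distinct, so an edge with an endpoint in $E$ is sensitive with probability $1/2$. Hence $np/2\le2I(n,d)$. □

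Thus the probability vanishes whenever $n/d\to\infty$. It can equal one when $n=d$.

## 4 LIMITATIONS AND CONCLUSION

In a head with one distractor, frequent rescue is confined on average to coalitions whose size is comparable to the dimension. The upper bounds need only that the feasible or the infeasible region be convex. They therefore also cover any number of caps on losses that are convex in a shared $d$-dimensional additive effect.

Some restriction on distractors is necessary. Take $d=1$ and $v_i=1$, and expand $\prod_{k=0}^{n-1}(e^{k+1/2}-e^t)=\sum_jc_je^{jt}$. Give token $j$ score $\log|c_j|+jt$ and value $\operatorname{sgn}c_j$. At $t=|S|$ the output has sign $(-1)^{|S|}$, so every order has $\lfloor n/2\rfloor$ rescues.

We have not determined the correct logarithmic factor in (3), and the exponent 48 is not optimized. The constants give no useful prediction for eight adapters. The attention results concern a fixed input and additive query updates. They do not cover population error caps, multilayer adaptation, or rank truncation.

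## REPRODUCIBILITY STATEMENT

The paper has no experiments. The appendices complete all proofs and state the external results where they are used.

# A Proof of the upper bounds in Theorem 2

Call $x$ *inside* if $v(x)\in K$, and *outside* otherwise. We may assume both kinds occur. Choose $\ell_j$ as in (2), and abbreviate $\ell_j(v(x))$ to $\ell_j(x)$. For $u\in\mathbb R^d$, write $w_i=\langle u,v_i\rangle$. If $\ell$ has linear part $u$, then

$$\ell(x^i)=\ell(x)-x_iw_i. \tag{5}$$

### A.1 The square-root bound

This is Kane's argument with a VC estimate in place of his final count. For outside $x$, let $j(x)$ be the first index with $\ell_j(x)>0$. Put $\sigma_i(x)=1$ if the corresponding $w_i$ is positive, and $\sigma_i(x)=-1$ otherwise. For inside $x$, put $j(x)=\infty$ and $\sigma(x)=0$.

Give the edge $\{x,x^i\}$ weight $x_i\sigma_i(x)-x_i\sigma_i(x^i)$. The weight is zero if $j(x)=j(x^i)$. If $j(x)<j(x^i)$, then (5) gives $x_i\sigma_i(x)=1$. So all weights are nonnegative, and sensitive edges have weight one. Summing gives

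$$\mathrm{AS}\le2\,\mathbb E\langle x,\sigma(x)\rangle.$$

The sign patterns of linear functionals on $\mathbb R^d$ have VC dimension at most $d$. Any such family satisfies $\mathbb E\max_\sigma|\langle x,\sigma\rangle|\le C\sqrt{dn}$ (Vershynin, 2018, §8.3). □

### A.2 Cancelling drift on most coordinates

For the other bound, we may assume that $d\le n$ and that $n$ exceeds a large absolute constant, since $I(n,d)\le n$. Put

$$\gamma=1/\log n,\qquad \beta=\gamma^9,\qquad \tau=\beta^5,\qquad m(s)=\min\{s^2,1\}.$$

Call $f\in C^3(\mathbb R)$ *admissible* if it is monotone, $f(0)=0$, and $|f|,|f'|,|f''|,|f'''|\le1$. Its odd part $f_o$ is monotone with $|f_o|,|f_o'|\le1$. Writing $f_e$ for its even part, Taylor's theorem gives

$$|f_e(s)|\le m(s),\qquad |f_o'(s)-f'(0)|\le2m(s). \tag{6}$$

**Lemma 1** (One level of rates). *For every $G\subseteq[n]$, there are $F\subseteq G$ with $|G\setminus F|\le Cd\log^{46}n$ and a symmetric matrix $P$, supported on $F\times F$ with $\|P\|_{\mathrm F}\le\sqrt d$, such that the following holds with probability at least $1-n^{-2}$ over $x$. We have $\|Px\|_\infty\le\beta$ and, simultaneously for all $u$ and all admissible $f$,*

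$$\Big|\sum_{i\in F}\big[(1-x_i(Px)_i)f(x_iw_i)-f_e(w_i)\big]\Big|\le C\beta\Big(1+\sum_{i\in G}m(w_i)\Big). \tag{7}$$

*Proof.* **Choice of $F$ and $P$.** Lemma 1 of Cohen et al. (2015) gives weights $c_i\in[0,1]$, at most $d/\tau$ of them different from one, such that the vectors $y_i=c_iv_i$, $i\in G$, satisfy $y_i^\top(\sum_jy_jy_j^\top)^+y_i\le\tau$. Restrict all linear functionals to the span of the $y_i$, and choose coordinates there so that

$$\sum_{i\in G}y_iy_i^\top=I,\qquad\|y_i\|^2\le\tau.$$

If this span is zero, $F=\{i:c_i=1\}$ and $P=0$ suffice.

Start with $F=\{i:c_i=1\}$. Put $\Sigma_F=\sum_{i\in F}y_iy_i^\top$ and $\kappa=n^{-2}$. While some $i\in F$ has $y_i^\top(\Sigma_F+\kappa I)^{-1}y_i>\tau$, delete it. Each deletion multiplies $\det(\Sigma_F+\kappa I)$ by at most $1-\tau$. The eigenvalues stay in $[\kappa,1+\kappa]$, so there are at most $d\log(1+n^2)/\tau$ deletions. This proves the size bound.

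Let $A$ have columns $y_i=v_i$ for $i\in F$, and zero columns elsewhere. Set $P=A^\top(\Sigma_F+\kappa I)^{-1}A$. Then $0\preceq P\preceq I$, its rank is at most $d$, and $(P^2)_{ii}\le P_{ii}\le\tau$. Moreover,

$$\|A(I-P)\|_{\mathrm{op}}=\|\kappa(\Sigma_F+\kappa I)^{-1}A\|_{\mathrm{op}}\le\sqrt\kappa=1/n. \tag{8}$$

**Splitting a direction.** We next confine the large coordinates of each direction to a subspace from a short list. Related counting ideas occur in Clarkson et al. (2019) and Khanna et al. (2024).

Partition $G$ into $N=\lceil\beta^{-3}\rceil$ blocks $B$ with $\Sigma_B\succeq I/(2N)$. Such a partition exists. Under independent uniform assignment, the matrix Chernoff inequality bounds the failure probability of each block by $de^{-1/(8N\tau)}<1/N$ (Tropp, 2012, Theorem 1.1). Let the *dictionary* consist of the vectors $y_i$ and $\Sigma_B^{-1}y_i$, where $B$ is the block containing $i$. It has at most $2n$ members.

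Fix $u$, and put $M=1+\sum_{i\in G}m(w_i)$. We claim that $u=u^0+u^1$, where $u^0$ lies in the span of $k\le3\beta^3M$ dictionary vectors and

$$\|u^1\|^2\le2M,\qquad|\langle u^1,y_i\rangle|\le\beta\quad(i\in F). \tag{9}$$

Since $c_i\le1$, some block has $\sum_{i\in B}m(\langle u,y_i\rangle)\le M/N$. In the identity

$$u=\sum_{i\in B}\langle u,y_i\rangle\Sigma_B^{-1}y_i,$$

assign to $u^0$ the at most $M/N$ terms with $|\langle u,y_i\rangle|>1$. The remainder has squared norm at most $\|\Sigma_B^{-1}\|_{\mathrm{op}}M/N\le2M$. Whenever its inner product with some $y_i$ exceeds $\beta$ in absolute value, transfer its orthogonal projection on $y_i$ to $u^0$. Each transfer lowers its squared norm by at least $\beta^2/\tau=\beta^{-3}$. There are at most $2\beta^3M$ transfers, proving the claim.

**The good event.** For $k\ge1$, let $\mathcal Z_k$ consist of the vectors supported on $F$ with entries

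$$\zeta_i=\operatorname{sgn}\langle z,y_i\rangle\,\mathbf 1\{|\langle z,y_i\rangle|>t\},$$

where $t\ge0$ and $z$ lies in the span of $k$ dictionary vectors. For each span, $\zeta$ is determined by which of at most $2n$ linear forms in $k+1$ variables are positive. The Sauer–Shelah lemma gives $|\mathcal Z_k|\le(2n)^k(2n+1)^{k+1}\le n^{4k}$.

Write $a=Px$. By Hoeffding's inequality, outside an event of probability at most $2ne^{-\beta^2/(2\tau)}+\sum_{k\ge1}2n^{-4k}\le n^{-2}$,

$$\|a\|_\infty\le\beta,\qquad|\langle x-a,\zeta\rangle|\le4\sqrt{k\log n}\,\|\zeta\|\quad(k\ge1,\ \zeta\in\mathcal Z_k). \tag{10}$$

This event does not depend on $u$ or $f$.

**The estimate.** Assume (10). All remaining sums run over $F$. The sum in (7) equals

$$\sum_i(x_i-a_i)f_o(w_i)-\sum_ix_ia_if_e(w_i).$$

The second term is at most $\beta M$ in absolute value. Split $w=w^0+w^1$ according to (9). Since $\Sigma_F\preceq I$,

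$$\sum_im(w_i^0)\le2\sum_im(w_i)+2\|u^1\|^2\le6M.$$

By (6) and (9),

$$f_o(w_i)=f_o(w_i^0)+f'(0)w_i^1+\eta_i,\qquad|\eta_i|\le2\beta\big(m(w_i)+m(w_i^0)\big).$$

The $\eta_i$ contribute at most $28\beta M$. By (8), the linear terms contribute at most $\|u^1\|\,\|A(x-a)\|\le\sqrt{2M/n}\le\beta M$.

It remains to treat $f_o(w_i^0)$, which vanishes if $k=0$. Otherwise, let $\zeta(t)\in\mathcal Z_k$ correspond to $z=u^0$. Then

$$f_o(w_i^0)=\int_0^\infty\zeta_i(t)f_o'(t)\,dt,\qquad\|\zeta(t)\|^2\le\min\{n,6M/m(t)\}.$$

Using $|f_o'|\le1$ on $[0,1]$ and $\int_1^\infty|f_o'|\le1$, we get $\int_0^\infty\|\zeta(t)\|\,|f_o'(t)|\,dt\le C\sqrt M\log n$. By (10), the contribution is at most $C\sqrt{kM}\log^{3/2}n\le\beta M$. □

### A.3 Combining levels

The error in (7) involves the deleted coordinates. We absorb it by letting those coordinates move at geometrically smaller rates.

Put $p=\lceil\log_2n\rceil$ and $F_p=[n]$. For $s=p-1,\dots,0$, apply Lemma 1 to $G=F_{s+1}$ to obtain $F_s$ and $P_s$. Define

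$$\lambda_i=\sum_{s<p}2^{-s}\mathbf 1\{i\in F_s\},\qquad Q=\sum_{s<p}2^{-s}P_s,\qquad r_i(x)=\lambda_i-x_i(Qx)_i.$$

Then $0\le\lambda_i\le2$, with $\lambda_i\ge1$ on $F_0$, and

$$\|Q\|_{\mathrm F}\le2\sqrt d,\qquad n-|F_0|\le Cd\log^{47}n. \tag{11}$$

Call $x$ *good* if the conclusion of Lemma 1 holds at every level. This has probability at least $1-1/n$, and implies $r_i(x)\ge\lambda_i/2$.

Sum (7) with weights $2^{-s}$. Since $\sum_{s<p}2^{-s}\mathbf 1\{i\in F_{s+1}\}\le2\lambda_i+2/n$, every good $x$ satisfies

$$\Big|\sum_ir_i(x)f(x_iw_i)-\sum_i\lambda_if_e(w_i)\Big|\le C\beta\Big(1+\sum_i\lambda_im(w_i)\Big) \tag{12}$$

for all $u$ and all admissible $f$.

### A.4 Survival of the symmetric walk

Fix $u$, and define

$$\mathcal Lg(t)=\sum_i\frac{\lambda_i}2\big[g(t+w_i)+g(t-w_i)-2g(t)\big],$$

$$\mathcal L_xg(t)=\sum_ir_i(x)\big[g(t-x_iw_i)-g(t)\big],\qquad\Gamma(\delta)=\sum_i\lambda_im(w_i/\delta).$$

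Let $\xi$ be the symmetric compound Poisson process with generator $\mathcal L$, started at zero. Let $T_q$ be an independent exponential time of rate $q$. Put $W_q=\sup_{s\le T_q}\xi_s$ and $\psi_q(t)=\Pr(W_q<t)$. This function is nondecreasing, left-continuous, and zero for $t\le0$, and it tends to one.

We use two classical facts.

- **Spitzer's identity** (Spitzer, 1956; Sato, 1999, §45). The variable $W_q$ is compound Poisson with jump measure $\nu_q(dy)=\int_0^\infty s^{-1}e^{-qs}\Pr(\xi_s\in dy)\,ds$ on $(0,\infty)$. By symmetry, $\xi_{T_q}$ is distributed as the difference of two independent copies of $W_q$.
- **Esseen's concentration inequality** (Esseen, 1968), in compound Poisson form. A symmetric compound Poisson variable $X$ with jump measure $\nu$ satisfies $\Pr(|X|\le\delta)\le C(\int m(y/\delta)\,\nu(dy))^{-1/2}$.

**Lemma 2** (Survival estimates). *For $t,t'>0$ and $q'\ge q>0$:*

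1. $\mathcal L\psi_q(t)=-q(1-\psi_q(t))$ *and* $\psi_q(t)\ge q/(q+2n)$.
2. $\psi_q(t+t')\le\psi_q(t)+\psi_q(t')$.
3. $\psi_q(t)\ge\sqrt{q/q'}\,\psi_{q'}(t)$.
4. $\Gamma(t)\le Cq/\psi_q(t)^4$.

*Proof.* For item 1, condition on the first jump or $T_q$, whichever comes first. The total jump rate is at most $2n$. For item 2, restart the process when it first reaches $[t,\infty)$. Memorylessness gives $\Pr(t\le W_q<t+t')\le\psi_q(t')$.

For item 3, symmetry gives $\Pr(\xi_s>0)\le1/2$. Thus $\nu_q-\nu_{q'}$ is nonnegative with mass at most $\frac12\log(q'/q)$. So $W_q$ is distributed as $W_{q'}$ plus an independent variable that vanishes with probability at least $\sqrt{q/q'}$.

Item 4 follows from

$$\psi_q(t)^2\le\Pr(|\xi_{T_q}|<t)\le C\,\mathbb E\,(T_q\Gamma(t))^{-1/2}\le C\sqrt{q/\Gamma(t)}.\qquad\square$$

### A.5 A barrier for the corrected walk

Inequality (12) applies only to smooth functions, while survival probabilities can jump. We smooth them at each of $O(\log n)$ time scales. Each scale loses a factor $1-O(\gamma)$, so the total loss is constant.

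**Lemma 3** (Barrier). *For every $u$, there is $\phi:\mathbb R\to[0,1]$, zero on $(-\infty,0]$, such that for all $t>0$ and all good $x$,*

$$\phi(t)\ge c\,d^{1/4}/\sqrt n,\qquad\mathcal L_x\phi(t)\ge-2\sqrt d.$$

*Proof.* **One time scale.** For $q\ge1$, put $h=\psi_q-2\gamma^2\psi_{q/\gamma^2}$. Lemma 2 gives $\psi_{q/\gamma^2}\le\psi_q/\gamma$. Therefore $(1-2\gamma)\psi_q\le h\le\psi_q$. It also gives

$$\mathcal Lh(t)\ge q\big(1-2\psi_{q/\gamma^2}(t)\big)\qquad(t>0). \tag{13}$$

Let $\varepsilon=\sup\{t\ge0:\psi_q(t)\le\gamma^2\}$. Left-continuity gives $\psi_q(\varepsilon)\le\gamma^2$. Let $U$ have a fixed smooth density supported in $(0,1)$, and set

$$H_q(t)=\mathbb Eh(t-\varepsilon U)-\gamma^2.$$

Subadditivity gives $\psi_q(t-\varepsilon)\ge\psi_q(t)-\gamma^2$ for all $t$. Hence

$$(1-2\gamma)\psi_q-2\gamma^2\le H_q\le\psi_q-\gamma^2. \tag{14}$$

We claim that $|\mathcal L_xH_q-\mathcal LH_q|\le q/2$ for good $x$. Take $\delta>\varepsilon$ and $g(t)=\mathbb E\psi(t-\delta U)$, where $\psi$ is either survival function in $h$. The function $g$ is monotone with values in $[0,1]$, and $|g^{(j)}|\le C_0\delta^{-j}$ for $j\le3$, with $C_0\ge1$ absolute. Thus $f(s)=(g(t-\delta s)-g(t))/C_0$ is admissible. Apply (12) to $u/\delta$. Since $\psi_q(\delta)>\gamma^2$, item 4 of Lemma 2 gives

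$$|\mathcal L_xg(t)-\mathcal Lg(t)|\le C\beta(1+\Gamma(\delta))\le C\beta\gamma^{-8}q=C\gamma q.$$

Let $\delta\downarrow\varepsilon$. The functions $g$ converge pointwise, by almost-everywhere continuity of $\psi$ if $\varepsilon>0$ and by left-continuity if $\varepsilon=0$. Both operators are finite sums, so the claim follows for large $n$.

If $H_q(t)>0$, then $t>\varepsilon$ by (14), and we may average (13). For good $x$ and such $t$, we conclude that

$$\mathcal L_xH_q(t)\ge-2q,\qquad\text{and}\qquad\mathcal L_xH_q(t)\ge0\ \text{ if }\psi_q(t)\le\gamma/4. \tag{15}$$

**Joining the scales.** Put $q_j=4^j\sqrt d$ and $\alpha=(1-18\gamma)/2$. Let $J$ be the first index with $q_J\ge2n$, and define

$$\phi=\max\{0,\ H_{q_0},\ \alpha H_{q_1},\ \dots,\ \alpha^JH_{q_J}\}.$$

By (14), $\phi$ takes values in $[0,1]$ and vanishes for $t\le0$. For $t>0$, Lemma 2 gives $\psi_{q_J}(t)\ge1/2$, so $H_{q_J}(t)\ge1/4$. Since $q_J<8n$ and $J\le\log n$,

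$$\phi(t)\ge\alpha^J/4\ge c2^{-J}\ge c\,d^{1/4}/\sqrt n.$$

Let index $j$ attain the maximum at $t>0$. Then $H_{q_j}(t)>0$. The rates are nonnegative, so $\mathcal L_x\phi(t)\ge\alpha^j\mathcal L_xH_{q_j}(t)$. If $j=0$, (15) finishes the proof.

Suppose $j\ge1$, and write $z=\psi_{q_j}(t)$. If $z>\gamma/4$, then item 3 of Lemma 2 and (14) give

$$H_{q_{j-1}}(t)\ge(1-2\gamma)z/2-8\gamma z=\alpha z>\alpha H_{q_j}(t),$$

contradicting maximality. Thus $z\le\gamma/4$, and (15) gives $\mathcal L_x\phi(t)\ge0$. □

### A.6 Counting boundary edges

Let $\phi_j$ be the barrier for the linear part of $\ell_j$. Define

$$\Psi(x)=\max_j\phi_j(\ell_j(x)),\qquad L\Psi(x)=\sum_ir_i(x)\big(\Psi(x^i)-\Psi(x)\big).$$

Substituting $x^i$ for $x$ in each term containing $\Psi(x^i)$ gives

$$\mathbb EL\Psi=\mathbb E\Big[\Psi(x)\sum_i\big(r_i(x^i)-r_i(x)\big)\Big]=2\,\mathbb E\Big[\Psi(x)\sum_{i\ne j}Q_{ij}x_ix_j\Big]\le2\sqrt2\,\|Q\|_{\mathrm F}\le6\sqrt d. \tag{16}$$

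Here we used Cauchy–Schwarz, $0\le\Psi\le1$, and (11).

For inside $x$, let $b(x)$ count the $i\in F_0$ for which $x^i$ is outside. Put $b(x)=0$ for outside $x$. There are three cases.

- If $x$ is good and inside, then $\Psi(x)=0$, and $r_i(x)\ge1/2$ on $F_0$. Thus $L\Psi(x)\ge c\,d^{1/4}n^{-1/2}b(x)$.
- If $x$ is good and outside, a maximizing index $j$ has $\ell_j(x)>0$. By (5), $L\Psi(x)\ge\mathcal L_x\phi_j(\ell_j(x))\ge-2\sqrt d$.
- If $x$ is not good, then $|L\Psi(x)|\le\sum_i|r_i(x)|\le4n\sqrt d$ and $b(x)\le n$. This case has probability at most $1/n$.

Comparison with (16) gives $c\,d^{1/4}n^{-1/2}(\mathbb Eb-1)\le12\sqrt d$. By (11),

$$\mathrm{AS}\le2\,\mathbb Eb+n-|F_0|\le C\big(d^{1/4}\sqrt n+d\log^{47}n\big).$$

Finally, for $a\in\{47,48\}$, considering $n\le d^4$ and $n>d^4$ separately shows that

$$d\log^a(en)\le C\big(d\log^a(ed)+\sqrt n\big). \tag{17}$$

This proves the upper bound in (4). □

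# B From the cube to random merge orders

Let $b_k\ge\rho_k$ be the fraction of additions at size $k$ that change feasibility in either direction. Choose uniformly a subbank $T$ of size $N$, an element $i\in T$, and a subset $S\subseteq T\setminus\{i\}$. Conditional on $|S|=k$, the pair $(S,i)$ is uniform. Proposition 1 therefore gives

$$\sum_k\Pr\big(\mathrm{Bin}(N-1,\tfrac12)=k\big)\,b_k\le I(N,d)/N.$$

In fair coin tossing, head number $k+1$ occurs at toss $N$ with probability $\frac12\Pr(\mathrm{Bin}(N-1,\frac12)=k)$. Summing over $N\le n$ yields

$$2\sum_k\Pr\big(\mathrm{Bin}(n,\tfrac12)>k\big)\,b_k\le\sum_{N=1}^n\frac{I(N,d)}N.$$

Apply the same argument to the convex set $v([n])-K$. This exchanges $b_k$ with $b_{n-1-k}$, and gives the same inequality with the event $\mathrm{Bin}(n,\frac12)\le k$. Adding the two,

$$R(n,d)\le\sum_{N=1}^n\frac{I(N,d)}N.$$

Theorem 2 and (17) now give both upper bounds in Theorem 1. □

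# C Lower-bound constructions

### C.1 Gaussian banks

We need Nazarov's construction at a positive noise level, so we include the calculation.

**Lemma 4** (Random polytopes). *For each $D\ge1$, there is a random polyhedron $K_0\subseteq\mathbb R^D$ containing zero with the following property. If $Y,Y'$ are standard Gaussian vectors with correlation $\cos\vartheta$, independent of $K_0$, and $0<\vartheta\le\pi/2$, then*

$$\Delta(\vartheta):=\Pr(Y\in K_0,\ Y'\notin K_0)\ge c\min\{1,D^{1/4}\vartheta\}.$$

*Proof.* For bounded $D$, a halfspace through zero gives $\Delta(\vartheta)=\vartheta/(2\pi)$. For large $D$, put $r=D^{1/4}$. Let $\Pi$ be a Poisson process with intensity $N(0,I_D)/\overline\Phi(r)$, where $\overline\Phi$ is the normal tail. Set

$$K_0=\{y:\langle g,y\rangle\le r^3\text{ for all }g\in\Pi\}.$$

First suppose $\vartheta\ge1/r$, and let $\omega$ be the angle between $Y$ and $Y'$. With probability at least $1/8$,

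$$r^2-4\le\|Y\|\le\|Y'\|\le r^2+4,\qquad\sin\omega\ge1/(8r).$$

Indeed, the ordering has probability $1/2$. Each norm leaves the interval with probability at most $1/8$, because $\mathbb E(\|Y\|-\sqrt D)^2\le2$. Finally, $\|Y'\|\sin\omega/\sin\vartheta$ has law $\chi_{D-1}$, and exceeds $\sqrt D/2$ with probability at least $7/8$.

Condition on such $Y,Y'$. Both $r^3/\|Y\|$ and $s=r^3/\|Y'\|$ equal $r+O(1/r)$. Hence the number of constraints violated by $Y$ has mean at most $C$.

Write $Y/\|Y\|=e\cos\omega+e'\sin\omega$, with $e=Y'/\|Y'\|$ and $e'\perp e$ a unit vector. A point $g$ with $\langle g,e\rangle\in(s,s+1/r)$ and $\langle g,e'\rangle\le-8$ excludes $Y'$ but not $Y$. The number of such points has mean at least $c$. These two Poisson counts are independent, so $\Delta(\vartheta)\ge c$.

For $\vartheta<1/r$, we use rotational subadditivity, as in Kindler and O'Donnell (2012). Put $N=\lceil1/(r\vartheta)\rceil$. A union bound along $Y\cos(j\vartheta)+Y''\sin(j\vartheta)$, $0\le j\le N$, with $Y''$ an independent standard Gaussian vector, gives $N\Delta(\vartheta)\ge\Delta(N\vartheta)\ge c$. □

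**Rescues.** For $d\ge2$, take $v_i=(1,g_i)$ with independent standard Gaussian $g_i\in\mathbb R^{d-1}$. Put

$$K=\{(h,z):h\ge1,\ z\in\sqrt h\,K_0\}.$$

This set omits zero. It is convex because $0\in K_0$ and the square root is concave. For $d=1$, take scalar Gaussian $v_i$ and $K=(0,\infty)$.

Consecutive normalized partial sums have correlation $\cos\vartheta_k$, where $\sin\vartheta_k=(k+1)^{-1/2}$. Hence $\mathbb E\rho_k\ge c\min\{1,d^{1/4}/\sqrt{k+1}\}$ for $1\le k<n$. Summing and applying Proposition 1 gives $R(n,d)\ge c\,d^{1/4}\sqrt n$.

**Sensitivity.** For $n\ge2$, take independent standard Gaussian $v_i\in\mathbb R^d$ and the convex condition $n^{-1/2}\sum_ix_iv_i\in K_0$. A flip has correlation $1-2/n$, so Lemma 4 gives $I(n,d)\ge c\,d^{1/4}\sqrt n$. Also $I(n,d)\ge d$: take $d$ independent vectors, set the rest to zero, and let $K$ be the convex hull of the sums of an odd number of the first $d$. This completes Theorem 2. □

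### C.2 Banks governed by their largest adapters

For $d\le2$, the term $d\log(en/d)$ is $O(\sqrt n)$. Assume $d\ge3$, and put $r=\lfloor(d-1)/2\rfloor\ge d/4$. For a large number $B$, define

$$v_i=B^i(1,i,i^2,\dots,i^{2r}).$$

Let $\operatorname{top}(S)$ consist of the $\min\{r,|S|\}$ largest indices in $S$. For $|T|\le r$, we use the polynomial behind the neighborliness of cyclic polytopes (Gale, 1963):

$$p_T(t)=\tfrac12-\prod_{j\in T}(t-j)^2.$$

It equals $1/2$ on $T$ and is at most $-1/2$ at every other integer. Consequently,

$$\delta_T(S):=\sum_{i\in T}B^ip_T(i)-\sum_{i\in S}B^ip_T(i)=\sum_{i\in S\triangle T}B^i|p_T(i)|,$$

and $\delta_T(S)$ is an affine function of $v(S)$.

If $|T|<r$, then $\operatorname{top}(S)=T$ exactly when $\delta_T(S)<1/2$. If $|T|=r$, then $\operatorname{top}(S)=T$ exactly when every element of $S\triangle T$ is below $\min T$. For sufficiently large $B$, this is equivalent to $\delta_T(S)<B^{\min T}/2$.

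Thus each class $\{S:\operatorname{top}(S)=T\}$ is cut off by a halfspace. Label the classes feasible or infeasible in any way, with the empty coalition feasible. Removing the halfspaces of the feasible classes leaves a convex set. By Proposition 1, some head realizes this labelling.

Choose the other labels by independent fair coins. For $k\ge2$, the $k$th addition in a random order changes $\operatorname{top}(S)$ with probability $\min\{1,r/k\}$. It is then a rescue with probability $1/4$. Therefore

$$R(n,d)\ge\frac14\sum_{k=2}^n\min\{1,r/k\}\ge c\,d\log\frac{en}d.$$

Together with Appendix C.1, this completes Theorem 1. Declaring $T$ infeasible exactly when $|T|$ is positive and even proves the second assertion of Corollary 1. □
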